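# Succinctness of Δ₂-Definitions versus Safe First-Order Logical Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every query expressed by a safe first-order logical decision tree (FOLDT) has both an $\exists^*\forall^*$ and a $\forall^*\exists^*$ definition. This paper determines the cost of the reverse translation, for the queries that admit one. Fix a vocabulary of maximal arity $r\ge2$, and let the two definitions have length $n$. On finite interpretations, the smallest safe FOLDT has worst-case size $\exp_{r+1}(\Theta(n\log n))$ and the shallowest has worst-case depth $\exp_r(\Theta(n\log n))$, where $\exp_j$ is the $j$-fold exponential. The shortest boolean combination of existential sentences has worst-case length $\exp_r(\Theta(n\log n))$. This last result also holds over arbitrary interpretations.

## 1 Introduction

First-order logical decision trees [1] are a standard hypothesis language in relational learning. Gillis and Van den Bussche [8] proved that safe FOLDTs express exactly the boolean combinations of safe existential sentences. They concluded that such trees stay within $\Delta_2$, the class of queries definable by both a $\Sigma_2$- and a $\Pi_2$-sentence, which is the class associated with learning in the limit [12].

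On finite interpretations the inclusion is strict. For example, let $E$ be a strict linear order and let $R$ mark the red nodes. Both

$$(\exists x)(\forall y)\big(R(x)\wedge\neg E(x,y)\big)\qquad\text{and}\qquad(\forall x)(\exists y)\big(R(x)\vee E(x,y)\big)$$

say that the last node is red. Appending nodes changes the answer arbitrarily often, which no FOLDT can match.

Suppose, however, that a query with a short $\Delta_2$-definition *is* expressible by a safe FOLDT. How large is the tree that a learner would have to produce? We answer this for every fixed vocabulary of maximal arity $r\ge 2$. For definitions of length $n$, the worst case on finite interpretations is as follows.

| Measure | Worst case |
|---|---|
| Size of a safe FOLDT | $\exp_{r+1}(\Theta(n\log n))$ |
| Depth of a safe FOLDT | $\exp_{r}(\Theta(n\log n))$ |
| Length of a boolean combination of existential sentences | $\exp_{r}(\Theta(n\log n))$ |

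Thus a single binary relation already forces triply exponential trees, and no elementary bound serves all vocabularies. The lower bounds remain valid for unsafe trees under the declarative semantics of [8], even if the trees may test equality.

Over arbitrary interpretations, a classical theorem says that every $\Delta_2$ sentence is equivalent to a boolean combination of existential sentences [4, Sect. 3.1]. We show that the last line of the table is also the cost of that theorem.

Earlier succinctness results concern other pairs of languages. Hella and Väänänen [9] prove an exponential gap between sentences with one quantifier alternation and existential sentences. Voigt [15] proves a non-elementary gap between the separated fragment and $\Sigma_2$. Rewriting a first-order sentence as a universal one, when possible, has non-elementary cost on trees [6] and no computable bound in general (Gurevich; see Chen and Flum [5]). In these results the short sentence need not have short forms in both $\Sigma_2$ and $\Pi_2$. Lower bounds for a related model, adaptive homomorphism queries, appear in [3]. We know of no earlier bounds for the translations studied here.

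Our upper bounds combine Ramsey's analysis of universal sentences [14] with the tree argument of Erdős and Rado [7]. Our lower bounds use the iterated down-sets by which Moshkovitz and Shapira [11], and Milans, Stolee and West [10], determine Ramsey numbers of monotone paths. These yield $r$ exponentials. We obtain the last exponential by showing that each down-set at the next level needs a leaf of its own. That step uses direct products, a standard tool for conjunctive queries (see, e.g., [2]).

## 2 Preliminaries

Fix a finite relational vocabulary $\tau$ of maximal arity $r\ge2$. Implicit constants depend only on $\tau$. We write $[m]=\{1,\dots,m\}$, $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$.

Interpretations are nonempty, and they are *finite unless stated otherwise*. We write $I\subseteq J$, and call $J$ an *extension* of $I$, if $I$ is an induced subinterpretation of $J$. The subinterpretation induced by the entries of a tuple $\bar a$ is $I[\bar a]$. The *type* of a tuple is the conjunction of all literals, including equalities and inequalities, that it satisfies. A *query* is an isomorphism-invariant map from interpretations to $\{\text{yes},\text{no}\}$. The opposite of an answer $v$ is $\neg v$.

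The *length* of a formula is its number of symbols, a variable counting as one symbol. Formulas may use equality. The classes $\Sigma_1$, $\Sigma_2$ and $\Pi_2$ consist of the prenex sentences with prefix $\exists^*$, $\exists^*\forall^*$ and $\forall^*\exists^*$, respectively. The class $BC(\Sigma_1)$ consists of the boolean combinations of $\Sigma_1$-sentences.

A *$\Delta_2$-definition of length $n$* of a query $Q$ consists of a $\Sigma_2$-sentence and a $\Pi_2$-sentence, each of length at most $n$, that both express $Q$. It is *absolute* if the two sentences also agree on infinite interpretations.

The *alternation* $\mathrm{alt}(Q)$ is the supremum of all $m$ for which there is a chain $I_0\subseteq\dots\subseteq I_m$ with $Q(I_{i-1})\neq Q(I_i)$ for all $i\in[m]$. This is a familiar invariant of boolean combinations (cf. [13]). An existential sentence changes its value at most once along a chain. Hence

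$$\mathrm{alt}(Q)\le m\quad\text{if $Q$ is a boolean combination of $m$ existential sentences.}\tag{1}$$

We use Ramsey's theorem with the following bound [7]. Fix $j\geq1$. There is a constant $C$ such that, for all $c,m\ge2$, every $c$-colouring of the $j$-element subsets of a set of size $\exp_{j-1}((cm)^{C})$ is constant on the $j$-element subsets of some $m$-element set.

## 3 First-Order Logical Decision Trees

A *FOLDT* is a finite binary tree in which each leaf is labeled yes or no, and each internal node $t$ is labeled with a conjunction $\lambda_t$ of relational literals. An *extended FOLDT* may also use the literals $x=y$ and $x\ne y$. The *size* of a tree is its number of nodes.

Let $\psi_t$ be the conjunction of the labels of those ancestors of $t$ that have $t$ in their left subtree. We write $\exists\psi$ for the existential closure of $\psi$. An interpretation $I$ starts at the root. At an internal node $t$ it moves left if $I\models\exists(\psi_t\wedge\lambda_t)$, and right otherwise. The leaf that it reaches gives the answer. This is the declarative semantics of [8], in the form obtained in Lemma 1 of that paper. If $I$ reaches $t$, then $I\models\exists\psi_t$.

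The next lemma rests on reading a FOLDT as a decision list, as in [1].

**Lemma 1.** *Let $T$ be an extended FOLDT and $\mathcal F$ a nonempty class of interpretations. Let $\ell$ be the leftmost leaf reached by a member of $\mathcal F$. Then every member of $\mathcal F$ that satisfies $\exists\psi_\ell$ reaches $\ell$.*

*Proof.* Suppose such a member leaves the path to $\ell$ at node $t$. If $\ell$ is in the left subtree of $t$, then $\psi_t\wedge\lambda_t$ is part of $\psi_\ell$, so the member moves left and does not leave the path. Hence $\ell$ is in the right subtree, and the member reaches a leaf to the left of $\ell$. This contradicts the choice of $\ell$. □

### 3.1 Safety

A FOLDT is *safe* if every variable of a negative literal in a label $\lambda_t$ occurs in a positive literal of $\psi_t$, or in an earlier positive literal of $\lambda_t$.

For $d\ge1$, let $I^{(d)}$ have domain $(\mathrm{dom}(I)\cup\{*\})\times[d]$, where $*$ is a new element. A relational fact holds in $I^{(d)}$ exactly when its first components form a fact of $I$. So we add an isolated element and then take $d$ copies of every element. A query $Q$ is *robust* if $Q(I^{(d)})=Q(I)$ for all $I$ and $d$.

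**Lemma 2.** *Every query expressed by a safe FOLDT is robust. Conversely, an extended FOLDT for a robust query can be turned into an equivalent safe FOLDT without increasing its size or depth.*

*Proof.* In a safe FOLDT, every variable of $\psi_t\wedge\lambda_t$ occurs in a positive relational literal. A satisfying assignment in $I^{(d)}$ therefore avoids the copies of $*$ and projects to a satisfying assignment in $I$. Also, $I$ embeds in $I^{(d)}$. Thus both reach the same leaf.

Now let $T$ be an extended FOLDT for a robust query $Q$, and let $d$ exceed the number of its variables. For each internal node $t$, simplify $\psi_t\wedge\lambda_t$ to a conjunction $\mu_t$ as follows.

1. Eliminate the positive equalities by identifying variables. If a literal $x\neq x$ is then present, put $\mu_t=\texttt{false}$.
2. Otherwise, delete the remaining inequalities.
3. Delete each negative literal that has a variable occurring in no positive literal.

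We have $I\models\exists\mu_t$ if and only if $I^{(d)}\models\exists(\psi_t\wedge\lambda_t)$. From right to left, project the assignment. From left to right, send the variables that occur in no positive literal to $*$, and give variables that are distinct after step 1 distinct second components.

Label each $t$ with $\mu_t$, using new variables at every node and listing positive literals first. If $\mu_t$ is false, replace $t$ by its right subtree, and if $\mu_t$ is empty, by its left subtree. The resulting tree is safe, and on $I$ it answers $Q(I^{(d)})=Q(I)$. □

## 4 The size of safe FOLDTs

Our main results are the following. In both, $n$ is sufficiently large.

**Theorem 1.** *Consider the queries on finite interpretations that have a $\Delta_2$-definition of length $n$ and are expressible by a safe FOLDT.*

1. *Each of them has a safe FOLDT of depth $\exp_r(O(n\log n))$ and size $\exp_{r+1}(O(n\log n))$.*
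2. *For one of them, every extended FOLDT has depth $\exp_r(\Omega(n\log n))$ and size $\exp_{r+1}(\Omega(n\log n))$.*

**Theorem 2.**

1. *If a query has a $\Delta_2$-definition of length $n$ and is expressible in $BC(\Sigma_1)$, then it is expressed by a $BC(\Sigma_1)$-sentence of length $\exp_r(O(n\log n))$. Every absolute $\Delta_2$-definition of length $n$ is equivalent to such a sentence on all interpretations, finite or infinite.*
2. *There is an absolute $\Delta_2$-definition of length $n$ whose query is expressible by a safe FOLDT, but for which every equivalent $BC(\Sigma_1)$-sentence contains $\exp_r(\Omega(n\log n))$ different existential sentences. This holds even if equivalence is required only on finite interpretations.*

The upper bounds follow from Lemmas 3, 4 and 5. Lemmas 6 and 7 establish the basic properties of the hard queries. The lower bounds then follow from the two constructions in Lemmas 8 and 9.

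### 4.1 Upper bounds

In this subsection, $Q$ has a $\Delta_2$-definition of length $n\ge 2r$, and $\mathrm{alt}(Q)$ is finite.

Negate the $\Pi_2$-sentence and add dummy variables. For each answer $v$ we obtain a quantifier-free formula $\alpha_v(\bar x,\bar y)$ with at most $n$ atoms and $|\bar x|=|\bar y|=n$, such that

$$Q(I)=v\iff I\models(\exists\bar x)(\forall\bar y)\,\alpha_v(\bar x,\bar y).$$

A *$v$-witness* in $I$ is a tuple $\bar a$ with $I\models(\forall\bar y)\alpha_v(\bar a,\bar y)$. It remains a $v$-witness in every induced subinterpretation that contains it.

A *$v$-ladder* in $I$ is a sequence $\bar c_1,\dots,\bar c_m$ of $2n$-tuples $\bar c_i=\bar a_i\bar b_i$ such that, for all $i$,

- $\bar a_i$ is a $v$-witness in $I[\bar c_1\cdots\bar c_{i-1}\bar a_i]$; and
- $\bar b_i$ is a $\neg v$-witness in $I[\bar c_1\cdots\bar c_i]$.

A *ladder* is a yes-ladder or a no-ladder. It is *end-homogeneous* if, for $i_1<\dots<i_r$, the type of $\bar c_{i_1}\cdots\bar c_{i_r}$ does not depend on $i_r$.

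**Lemma 3.** *There are $N=\exp_r(O(n\log n))$ and $L=\exp_{r-1}(O(n\log n))$ such that no ladder has length $N$, and no end-homogeneous ladder has length $L$.*

*Proof.* Fix $v$. For each $i\ge1$ take two $n$-tuples $\bar x_i,\bar x'_i$ of new variables, and call $i$ their *index*. The *constraints* are the following formulas:

- $\alpha_v(\bar x_i,\bar y)$, where each entry of $\bar y$ has index below $i$ or belongs to $\bar x_i$;
- $\alpha_{\neg v}(\bar x'_i,\bar y)$, where each entry of $\bar y$ has index at most $i$;
- all instances, in these variables, of reflexivity, symmetry and transitivity of equality, and of the congruence axioms for the symbols of $\tau$.

A constraint has at most $n$ atoms and, counting dummy variables, at most $n+1$ indices. An order-preserving renaming of its indices gives another constraint. A sequence of $m$ tuples is a $v$-ladder exactly when it satisfies all constraints with indices in $[m]$.

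The *shape* of an atom with $s\le r$ different indices is obtained by renaming these indices, in order, to $1,\dots,s$. A *template* assigns a truth value to every shape, and thereby to every atom and every constraint.

*Every template falsifies a constraint.* Suppose a template satisfies them all. For any $m$, take the variables with index in $[m]$, identify those that the template declares equal, and let the template define the relations. By the equality constraints, this gives an interpretation in which every atom has its prescribed value. It contains a $v$-ladder of length $m$, so $\mathrm{alt}(Q)\ge2m-1$. As $m$ is arbitrary, this is a contradiction.

For each template, choose a falsified constraint $\gamma$ with indices in $[n+1]$. The *defect* of the template consists of $\gamma$ and the truth values that the template gives to the atoms of $\gamma$. The number of possible defects is at most

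$$2^n\Big(2(n+1)\big(2n(n+1)\big)^n+n^{O(1)}\Big)=2^{O(n\log n)}.$$

Now consider a $v$-ladder. Each set of indices $i_1<\dots<i_r$ determines a template, by evaluating $\bar x_j\bar x'_j$ as $\bar c_{i_j}$, and hence a defect.

*There are no indices $h_1<\dots<h_{n+r+1}$ all of whose $r$-element subsets have the same defect.* Suppose there are, and let $\gamma$ be the constraint in the common defect. Evaluate $\gamma$ with $\bar x_j\bar x'_j$ as $\bar c_{h_j}$. Take an atom of $\gamma$, with indices $j_1<\dots<j_s$, and complete $h_{j_1},\dots,h_{j_s}$ to an $r$-element set using indices from $h_{n+2},\dots,h_{n+r+1}$. The value of the atom is the value of its shape in the template of this set, which is the value recorded in the defect. So $\gamma$ evaluates to false, although the ladder satisfies all constraints.

Ramsey's theorem for $r$-element sets now gives $N$. In an end-homogeneous ladder of length $L$, the defect of an $r$-element set depends only on its first $r-1$ indices. It then suffices to colour the $(r-1)$-element subsets of $[L-1]$, which gives $L$. □

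**Lemma 4.** *The query $Q$ is expressed by a $BC(\Sigma_1)$-sentence of length $\exp_r(O(n\log n))$. If the $\Delta_2$-definition is absolute, this sentence also agrees with it on infinite interpretations.*

*Proof.* Let $\sigma_{v,j}$ say that there are tuples $\bar a_1,\dots,\bar a_j$ such that each $\bar a_i$ is a $v_i$-witness in $I[\bar a_1\cdots\bar a_i]$, where the $v_i$ alternate and $v_j=v$. This is an existential sentence whose matrix is a conjunction of at most $j(jn)^n$ instances of $\alpha_{\text{yes}}$ and $\alpha_{\text{no}}$. Dropping the first tuple shows that $\sigma_{v,j+1}$ implies $\sigma_{v,j}$. By Lemma 3, $\sigma_{v,2N}$ is unsatisfiable.

Let $m_v$ be the largest $j$ with $I\models\sigma_{v,j}$, or $0$ if there is none. If $I$ has a $v$-witness, then appending it to a sequence shows that $m_v>m_{\neg v}$. Therefore $Q$ is expressed by

$$\bigvee_{1\le j<2N}\big(\sigma_{\text{yes},j}\wedge\neg\sigma_{\text{no},j}\big).$$

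This sentence has length $(2Nn)^{n+O(1)}=\exp_r(O(n\log n))$. For an absolute definition, infinite interpretations have witnesses too, and the same argument applies. □

**Lemma 5.** *The query $Q$ is expressed by an extended FOLDT of depth $\exp_r(O(n\log n))$.*

*Proof.* A *route of length $j$*, for $j\in[L]$, is a type of a sequence of $j$ many $2n$-tuples. The restriction of a route $\rho$ to the first $i$ tuples is denoted by $\rho|i$. The number of routes is

$$M\le L\cdot2^{O((nL)^r)}=\exp_r(O(n\log n)).$$

Give each route $\rho$ its own $2n$-tuple of variables $\bar z_\rho$. We say that a test *succeeds* if the interpretation moves left. Along every branch, the tree performs two phases.

1. Go through the routes in order of increasing length. For a route $\rho$ of length $j$, test $\rho(\bar z_{\rho|1},\dots,\bar z_{\rho|j})$, provided that $j=1$ or the test for $\rho|(j-1)$ was made and succeeded.
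2. Test, one by one, all atoms over the variables of the successful tests of phase 1.

The depth is at most $M+O((nM)^r)=\exp_r(O(n\log n))$.

Suppose that $I$ reaches the leaf $\ell$, and let $s$ be an assignment of the variables of $\psi_\ell$ that satisfies $\psi_\ell$ in $I$. If a test failed at a node $t$ on the way, then $\psi_t\wedge\lambda_t$ is unsatisfiable in $I$, whereas $s$ satisfies $\psi_t$. Hence

$$\text{no extension of $s$ satisfies a failed test.}\tag{2}$$

Let $A\subseteq I$ be induced by the range of $s$. This range is nonempty, because the test for some route of length 1 succeeds. By (2), the outcomes of phase 2 determine $A$ up to isomorphism. We label $\ell$ with $Q(A)$, and we label unreachable leaves arbitrarily.

It remains to prove $Q(A)=Q(I)$. Suppose that $Q(A)=v$ and $Q(I)=\neg v$. Put $\bar c=\bar a\bar b$, where $\bar a$ is a $v$-witness in $A$ and $\bar b$ is a $\neg v$-witness in $I$. We define routes $\rho_1,\dots,\rho_L$ with successful tests, each extending the previous one, and put $\bar c_j=s(\bar z_{\rho_j})$.

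Given $\bar c_1,\dots,\bar c_{j-1}$, let $\rho_j$ be the type of $\bar c_1\cdots\bar c_{j-1}\bar c$. If $j>1$, then $\rho_j|(j-1)=\rho_{j-1}$, so the test for $\rho_j$ was made. Had it failed, extending $s$ by $\bar z_{\rho_j}\mapsto\bar c$ would contradict (2). So it succeeded, and

$$\bar c_1\cdots\bar c_{j-1}\bar c_j\ \text{ has the same type as }\ \bar c_1\cdots\bar c_{j-1}\bar c.\tag{3}$$

All $\bar c_i$ lie in $A$. Thus $\bar a$ is a $v$-witness in $I[\bar c_1\cdots\bar c_{j-1}\bar a]$, and $\bar b$ is a $\neg v$-witness in $I[\bar c_1\cdots\bar c_{j-1}\bar c]$. By (3), the sequence $\bar c_1,\dots,\bar c_L$ is a $v$-ladder. Again by (3), the type of $\bar c_{i_1}\cdots\bar c_{i_r}$ equals that of $\bar c_{i_1}\cdots\bar c_{i_{r-1}}\bar c$ whenever $i_1<\dots<i_r$. The ladder is therefore end-homogeneous, contradicting Lemma 3. □

### 4.2 The hard queries

The idea is to order some objects and to colour their $r$-tuples with $k^k$ colours. An object $B$ is called fresh if, for all earlier objects $X_0,\dots,X_{r-1}$, the tuple $X_1\cdots X_{r-1}B$ has a colour, and this colour is not one of $X_0\cdots X_{r-1}$. The main query asks whether the last object is fresh. We encode this with one relation symbol and formulas of length $O(k)$.

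Let $R\in\tau$ have arity $r$. Abbreviate $R(x,y,\dots,y)$ by $E(x,y)$, and call such facts *edges*. Let $k\ge3$ and $K=6k+8$. Name the numbers $2,4,\dots,K$, in increasing order,

$$o,\ o',\ g,\ p_1,\dots,p_k,\ p'_1,\dots,p'_k,\ q_1,\dots,q_k,\ z.$$

A *block* is a $K$-tuple $X=(X[1],\dots,X[K])$ satisfying

$$\bigwedge_{i<K}E(X[i],X[i+1])\ \wedge\ \bigwedge_{j\le k}E(X[g],X[q_j]).$$

Quantifiers over capital letters are relativized to blocks. We write $X\prec Y$ for $E(X[o],Y[o'])$, and $\mathrm{Marked}(X)$ for $E(X[o],X[g])$. The sentence

$$\mathrm{Ord}:=(\forall X,Y,Z)\Big(\neg(X\prec Y\wedge Y\prec X)\wedge\big(X\prec Z\to(X\prec Y\vee Y\prec Z)\big)\Big)$$

says that $\prec$ is a strict weak order on the blocks. In particular, it implies transitivity.

For an $r$-tuple of blocks $\bar X=X_1\cdots X_r$ and $i\in[k]$, define the atoms

$$\begin{aligned}
\mathrm{In}_i(\bar X;u)&:=R(X_1[p_i],\,u,\,X_3[z],\dots,X_r[z]),\\
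\mathrm{Out}_i(\bar X;u)&:=R(X_2[p'_i],\,u,\,X_3[z],\dots,X_r[z]).
\end{aligned}$$

For $r=2$ only the first two arguments are present. A *colour* is a function $f:[k]\to[k]$. The set $\mathrm{col}(\bar X)$ consists of the colours $f$ such that $\mathrm{In}_i(\bar X;X_2[q_{f(i)}])$ holds for all $i$. The Out-atoms store a second copy of a colour, so that two overlapping tuples can be compared inside a block that they share. Put

$$\begin{aligned}
\mathrm{Col}(X_1\cdots X_r)&:=\bigwedge_{i\le k}\bigvee_{j\le k}\big(\mathrm{In}_i(\bar X;X_2[q_j])\wedge\mathrm{Out}_i(\bar X;X_1[q_j])\big),\\
\mathrm{Clash}(X_0\cdots X_r)&:=(\exists u_1,\dots,u_k)\bigwedge_{i\le k}\Big(E(X_1[g],u_i)\wedge\mathrm{In}_i(X_0\cdots X_{r-1};u_i)\wedge\mathrm{Out}_i(X_1\cdots X_r;u_i)\Big),\\
\mathrm{Fresh}(B)&:=(\forall X_0,\dots,X_{r-1}\prec B)\big(\mathrm{Col}(X_1\cdots X_{r-1}B)\wedge\neg\mathrm{Clash}(X_0\cdots X_{r-1}B)\big).
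\end{aligned}$$

As written, Col has quadratic length, but it is equivalent to

$$(\forall u,u')\Big(\bigvee_{i\le k}\big(u=X_1[p_i]\wedge u'=X_2[p'_i]\big)\to\bigvee_{j\le k}\big(R(u,X_2[q_j],\bar m)\wedge R(u',X_1[q_j],\bar m)\big)\Big),$$

where $\bar m=X_3[z],\dots,X_r[z]$. So Fresh is equivalent to a universal formula of length $O(k)$.

For a universal formula $\theta(Y)$, consider the two sentences

$$\begin{aligned}
&\mathrm{Ord}\wedge(\exists X)(\forall Y)\big(Y\prec X\vee\theta(Y)\big),\\
&\mathrm{Ord}\wedge(\exists X)\texttt{true}\wedge(\forall Y)\big(((\exists X)\,Y\prec X)\vee\theta(Y)\big).
\end{aligned}\tag{4}$$

The first has a $\Sigma_2$ prenex form and the second a $\Pi_2$ prenex form, with no increase in length beyond a constant factor. Both are false if Ord fails or there is no block. Under Ord, if $X$ is a maximal block, then the blocks $Y$ with $Y\not\prec X$ are exactly the maximal ones. So whenever a maximal block exists, both sentences say that Ord holds and all maximal blocks satisfy $\theta$.

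The following queries therefore have $\Delta_2$-definitions of length $O(k)$.

- $Q_k$: Ord holds, there is a block, and all maximal blocks are fresh.
- $Q'_k$: Ord holds, there is a block, all blocks are fresh, and all maximal blocks are marked.

For $Q_k$ take $\theta=\mathrm{Fresh}$ in (4). For $Q'_k$ take $\theta=\mathrm{Marked}$ and add the conjunct $(\forall B)\mathrm{Fresh}(B)$ to both sentences.

**Lemma 6.** *There is a bound, depending only on $k$ and $r$, on the length of any sequence of blocks $B_1,B_2,\dots$ in any $I$ such that $B_i\prec B_j$ for all $i<j$ and each $B_j$ is fresh in $I[B_1\cdots B_j]$.*

*Proof.* By Ramsey's theorem, a long enough sequence has a subsequence $X_0,\dots,X_r$ with $\mathrm{col}(X_0\cdots X_{r-1})=\mathrm{col}(X_1\cdots X_r)$. Since $X_r$ is fresh, $\mathrm{Col}(X_1\cdots X_r)$ holds. For each $i$, choose a true disjunct $j=f(i)$ of that formula. Then $f$ belongs to both sets of colours, and the elements $u_i=X_1[q_{f(i)}]$ satisfy $\mathrm{Clash}(X_0\cdots X_r)$. This contradicts the freshness of $X_r$. □

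**Lemma 7.** *The definition of $Q'_k$ is absolute. Both $Q_k$ and $Q'_k$ are expressible by safe FOLDTs.*

*Proof.* Consider a possibly infinite interpretation that satisfies Ord and in which all blocks are fresh. By Lemma 6, its $\prec$-chains have bounded length. If it has a block, it therefore has a maximal one. This shows that the definition of $Q'_k$ is absolute. By the classical theorem quoted in the Introduction and by (1), $\mathrm{alt}(Q'_k)$ is finite.

To bound $\mathrm{alt}(Q_k)$, take a chain $I_1\subseteq J_1\subseteq I_2\subseteq\dots\subseteq J_{m-1}\subseteq I_m$ with $Q_k(I_i)=\text{yes}$ and $Q_k(J_i)=\text{no}$. All its members contain a block and inherit Ord from $I_m$. Choose a maximal block $B_i$ of $I_i$, which is fresh in $I_i$.

Some maximal block $C$ of $J_i$ is not fresh in $J_i$. As freshness is universal, $C$ is not fresh in $I_{i+1}$. So $C$ is not maximal there, and $C\prec B_{i+1}$. Since $C$ is maximal in $J_i$, we have $C\not\prec B_i$, and Ord yields $B_i\prec B_{i+1}$. Lemma 6 now bounds $m$.

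Both queries are robust. Indeed, with the first form of Col their definitions use no equality, so they are unaffected by copying elements. Every quantified variable is required to lie on an edge, so they are unaffected by adding an isolated element. Lemmas 5 and 2 complete the proof. □

### 4.3 Lower bounds

A *down-set* of a poset is a downward closed subset. Let $P_0$ be the set of colours, ordered by equality. Let $P_{j+1}$ be the set of nonempty down-sets of $P_j$, ordered by inclusion.

Suppose $P_j$ has an antichain of size $4t$ with $t\ge2$. Split it into $2t$ pairs, select one element from each pair, and take the downward closure. The possible selections give an antichain of size $2^{2t}\ge4\cdot2^t$ in $P_{j+1}$. By induction,

$$|P_j|\ \ge\ \exp_j(\lfloor k^k/4\rfloor)\ =\ \exp_{j+1}(\Omega(k\log k)).\tag{5}$$

An interpretation $I$ is *tidy* if the following hold.

- **(T1)** There is a map $\pi:\mathrm{dom}(I)\to[K]$ with $\pi(u)<\pi(u')$ for every edge $E(u,u')$.
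- **(T2)** Different blocks have no common element.
- **(T3)** For blocks $X$ and $Y$, an edge $E(X[g],Y[q_j])$ implies $X=Y$.
- **(T4)** $I\models\mathrm{Ord}$.

We call $\pi(u)$ the *position* of $u$. By (T1), the entry $X[i]$ of a block always has position $i$.

A *ranking* $h$ of $I$ assigns a down-set $h(\bar X)$ of $P_{r-1-j}$ to every tuple $\bar X$ of $j$ blocks, for $0\le j\le r-1$. Blocks may repeat, and the down-sets may be empty. For every block $Y$ we require:

- **(R1)** if $j=r-1$, then $\mathrm{col}(Y\bar X)\subseteq h(\bar X)$;
- **(R2)** if $j<r-1$, then $h(Y\bar X)$ is empty or is an element of $h(\bar X)$.

Write $\varepsilon$ for the empty tuple. For a down-set $w$ of $P_{r-1}$, let $\mathcal F_w$ be the class of tidy interpretations that have a ranking with $h(\varepsilon)=w$. Each $\mathcal F_w$ contains the one-element interpretation without facts. If $w\subseteq w'$, then $\mathcal F_w\subseteq\mathcal F_{w'}$, since $h(\varepsilon)$ may always be enlarged.

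**Lemma 8.** *Let $I\in\mathcal F_w$ and $I'\in\mathcal F_{w'}$. There is an $H\in\mathcal F_{w\cap w'}$ such that every conjunction of literals, possibly with equality, that is satisfiable in both $I$ and $I'$ is satisfiable in $H$.*

*Proof.* In the direct product $I\times I'$, a fact holds when it holds in both components. Being a block is a conjunction of atoms, so the blocks of the product are the pairs $(X,X')$ of blocks, paired entry by entry. Obtain $H$ from the product by adding the edge that expresses $(X,X')\prec(Y,Y')$ whenever $X\prec Y$ in $I$.

The first projection is still a homomorphism from $H$ to $I$. Given satisfying assignments in $I$ and $I'$, pair them. The positive literals then hold in the product. The negative literals hold in $H$ because they hold after projecting to $I$.

Give each element the position of its first component. This proves (T1). The added edges lead from position $o$ to position $o'=o+2$, so they create no blocks, no colours and no violations of (T3). Conditions (T2) and (T3) now follow componentwise. Condition (T4) holds because $(X,X')\prec(Y,Y')$ is equivalent to $X\prec Y$.

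Let $h$ and $h'$ be rankings showing $I\in\mathcal F_w$ and $I'\in\mathcal F_{w'}$. To a tuple of blocks of $H$ with components $\bar X$ and $\bar X'$, assign $h(\bar X)\cap h'(\bar X')$. The colours of a tuple in $H$ are those common to its two components, so (R1) holds.

For (R2), suppose $D=h(Y\bar X)\cap h'(Y'\bar X')$ is nonempty. Then $D\subseteq h(Y\bar X)\in h(\bar X)$. As $h(\bar X)$ is a down-set, $D\in h(\bar X)$. In the same way $D\in h'(\bar X')$. □

**Lemma 9.** *Let $I\in\mathcal F_w$.*

1. *For every down-set $w'\supsetneq w$, there is an extension $J\in\mathcal F_{w'}$ of $I$ with exactly one additional block $B$. This block is fresh and is the only maximal block. We may choose whether it is marked. Every block that is fresh in $I$ is fresh in $J$.*
2. *There is an extension $J\in\mathcal F_w$ of $I$ with $Q_k(J)=\text{no}$.*

*Proof.* Let $h$ be a ranking of $I$ with $h(\varepsilon)=w$. We call the elements, facts and blocks of $I$ *old*. We begin with the first claim.

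*Choice of colours.* For every tuple $\bar X$ of $j\le r-1$ old blocks, we choose $e(\bar X)\in P_{r-1-j}$ such that

$$e(\varepsilon)\in w',\qquad e(\bar X)\notin h(\bar X),\qquad e(Y\bar X)\in e(\bar X)\ \text{ for $j<r-1$ and old $Y$}.\tag{6}$$

Start with any $e(\varepsilon)\in w'\setminus w$. Suppose $e(\bar X)$ has been chosen and $j<r-1$, so that $e(\bar X)$ is a nonempty down-set. If $e(\bar X)\subseteq h(Y\bar X)$, then $h(Y\bar X)$ is nonempty and belongs to $h(\bar X)$ by (R2). As $h(\bar X)$ is a down-set, this gives $e(\bar X)\in h(\bar X)$, which is false. So we can choose $e(Y\bar X)\in e(\bar X)\setminus h(Y\bar X)$. For $j=r-1$, the value $e(\bar X)$ is a colour.

*Construction.* Add new elements $B[1],\dots,B[K]$, with $B[i]$ at position $i$, and add the following facts.

- (a) The edges that make $B$ a block.
- (b) The edge $X\prec B$, for every old block $X$.
- (c) For every tuple $\bar X=X_1\cdots X_{r-1}$ of old blocks and every $i\in[k]$, writing $X_r=B$ and $f=e(\bar X)$, the facts $\mathrm{In}_i(\bar XB;X_2[q_{f(i)}])$ and $\mathrm{Out}_i(\bar XB;X_1[q_{f(i)}])$.
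- (d) If desired, the edge $\mathrm{Marked}(B)$.

Each of these facts contains a new element, so the result $J$ is an extension of $I$.

*Tidiness.* For $r\ge3$, the facts in (c) are not edges, since their second and third entries have different positions. For $r=2$, they lead from a position $p_i$ or $p'_i$ to a position $q_j$. Hence all new edges increase the position, and only the edges $E(B[i],B[i+1])$ increase it by exactly one. It follows that the blocks of $J$ are $B$ and the old blocks. This gives (T1) and (T2).

The new edges that start at position $g$ lie within $B$, which gives (T3). The new edges from position $o$ to position $o'$ are those in (b). They put $B$ above all old blocks, which gives (T4).

*Colours.* An atom $\mathrm{In}_i(\bar X;X_2[q_j])$ contains an element of every block of $\bar X$. By (T2) and the positions of its entries, it determines $\bar X$, $i$ and $j$. The only new facts whose first two entries have positions $p_i$ and $q_j$ are the In-facts in (c). Therefore:

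- old tuples keep their colours;
- $\mathrm{col}(\bar XB)=\{e(\bar X)\}$ for old $\bar X$;
- all other tuples have no colour.

*Ranking.* Put $h'(\varepsilon)=w'$, and $h'(\bar X)=h(\bar X)$ for nonempty old $\bar X$. Put $h'(\bar XB)=e(\bar X)$ for old $\bar X$ of length at most $r-2$. Let $h'$ be empty on all other tuples.

Conditions (R1) and (R2) for a tuple $Y\bar Z$ are inherited from $h$ if all its blocks are old. They follow from (6) if $B$ occurs only in the last place. In all other cases they are trivial. So $J\in\mathcal F_{w'}$.

*Freshness.* If $X_1$ is an old block, no new edge starts at $X_1[g]$. Hence any elements $u_i$ that satisfy $\mathrm{Clash}(X_0X_1\cdots X_r)$ in $J$ are old. Since only old blocks precede an old block, the fresh blocks of $I$ stay fresh.

To see that $B$ is fresh, let $X_0,\dots,X_{r-1}$ be old. Write $X_r=B$ and $f=e(X_1\cdots X_{r-1})$. By (c), $\mathrm{Col}(X_1\cdots X_r)$ holds. Suppose that $\mathrm{Clash}(X_0\cdots X_r)$ is satisfied by $u_1,\dots,u_k$.

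The fact $\mathrm{Out}_i(X_1\cdots X_r;u_i)$ contains an element of $B$, so it is new. Its first entry has position $p'_i$ and its second entry is old. It is therefore the $i$-th Out-fact added in (c) for some tuple $\bar Y=Y_1\cdots Y_{r-1}$. Thus $u_i=Y_1[q_{f'(i)}]$, where $f'=e(\bar Y)$.

By (T2), $Y_s=X_s$ for $2\le s\le r-1$. By (T3) and the edge $E(X_1[g],u_i)$, also $Y_1=X_1$. Hence $u_i=X_1[q_{f(i)}]$ for every $i$. The In-atoms of Clash and condition (R1) now give

$$f\in\mathrm{col}(X_0\cdots X_{r-1})\subseteq h(X_1\cdots X_{r-1}),$$

contradicting (6). This proves the first claim.

For the second claim, take $J=I$ if $I$ has no block. Otherwise add $B$ with only the facts (a) and (b). As above, $J$ is tidy and $B$ is its only maximal block. No tuple containing $B$ has a colour, so $B$ is not fresh. Extending $h$ by empty sets gives a ranking of $J$. □

*Proof of Theorem 1.* A FOLDT is a boolean combination of its finitely many tests $\exists(\psi_t\wedge\lambda_t)$. By (1) and Lemma 2, a query expressed by a safe FOLDT has finite alternation and is robust. Lemmas 5 and 2 give a safe FOLDT of the stated depth, and the bound on size follows from the bound on depth.

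For the lower bound, choose $k=\Theta(n)$ so that $Q_k$ and $Q'_k$ have $\Delta_2$-definitions of length $n$. By Lemma 7, $Q_k$ is expressible by a safe FOLDT. Let $T$ be any extended FOLDT for $Q_k$. For each $w\in P_r$, let $\ell_w$ be the leftmost leaf reached by a member of $\mathcal F_w$. We show that these leaves are pairwise different.

Suppose that $\ell_w=\ell_{w'}=\ell$ with $w\ne w'$. By symmetry we may assume $w\cap w'\subsetneq w$. The conjunction $\psi_\ell$ is satisfiable in a member of $\mathcal F_w$ and in a member of $\mathcal F_{w'}$. By Lemma 8, it is satisfiable in some $H\in\mathcal F_{w\cap w'}$.

By Lemma 9, $H$ has an extension in $\mathcal F_w$ with answer yes, and an extension in $\mathcal F_{w\cap w'}\subseteq\mathcal F_w$ with answer no. Both satisfy $\exists\psi_\ell$. By Lemma 1, both reach $\ell$, which is impossible.

So $T$ has at least $|P_r|$ leaves. By (5), this number is $\exp_{r+1}(\Omega(n\log n))$. The depth of $T$ is at least its binary logarithm. □

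*Proof of Theorem 2.* The upper bound follows from (1) and Lemma 4. For an absolute definition, expressibility in $BC(\Sigma_1)$ is guaranteed by the classical theorem [4, Sect. 3.1].

For the lower bound take $Q'_k$, with $k$ as above. By Lemma 7, its definition is absolute and it has a safe FOLDT. Let $m=|P_{r-1}|$. The initial segments of a linear extension of $P_{r-1}$ form a chain of down-sets $\emptyset=w_0\subsetneq\dots\subsetneq w_m$.

Let $I_0$ have one element and no facts. Using Lemma 9, extend $I_{i-1}$ to $I_i\in\mathcal F_{w_i}$, marking the new block exactly when $i$ is odd. All blocks of $I_i$ are fresh, so $Q'_k(I_i)=\text{yes}$ exactly for odd $i$. By (5),

$$\mathrm{alt}(Q'_k)\ge m=\exp_r(\Omega(n\log n)).$$

The claim follows from (1). □

## 5 Discussion

The characterization in [8] tells us which queries a safe FOLDT can express. Theorem 1 shows how much conciseness the tree format can lose on those same queries. On directed graphs, short definitions in both $\Sigma_2$ and $\Pi_2$ guarantee a tree of triply exponential size, and nothing smaller. Our lower bound counts only leaves, so allowing arbitrarily long conjunctions in the nodes does not help.

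The proofs also quantify learning in the limit. Consider a learner that sees growing induced parts of a finite interpretation and must eventually settle on the value of $Q$, without being told when it has seen everything. It can be forced to change its mind $\mathrm{alt}(Q)$ times, by presenting each member of an alternating chain until it answers correctly. Evaluating $Q$ on the current part never needs more changes. For FOLDT-expressible queries with $\Delta_2$-definitions of length $n$, the worst-case number of mind changes is therefore $\exp_r(\Theta(n\log n))$.

One gap remains. The two sentences defining $Q_k$ agree because a finite order has a maximal element, and Theorem 1 makes no claim of tightness for absolute definitions. For these, our results place the worst-case size of a safe FOLDT between $\exp_r(\Omega(n\log n))$ and $\exp_{r+1}(O(n\log n))$. We do not know whether the last exponential is needed in that case.
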